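\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ind}{\mathbf{1}}

\title{An Elementary Proof of the Spectral Exponential Stability Criterion for Linear Integral Difference Equations and Delay Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Braun, Auriol and Brivadis proved that a linear autonomous Integral Difference Equation with bounded delays, summable pointwise coefficients and an integrable kernel is exponentially stable if and only if its characteristic roots lie in a half-plane $\Re z<-\nu_0<0$. The state space may be a Lebesgue space, the space of bounded Borel functions, or the space of functions of bounded variation. Their proof rests on a lower bound of Levin type and on an inversion theorem of Wiener type for measures. We give a short, self-contained proof that quotes neither and yields the same decay rates. Its tools are Harnack's inequality, Fourier inversion and the Neumann series. The criterion for Delay Differential Equations with the same class of delays follows as a consequence.
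\end{abstract}

\section{Introduction}

An Integral Difference Equation (IDE) expresses the present value of the state through its past, by means of pointwise and distributed delays. A Delay Differential Equation (DDE) expresses the derivative of the state in the same way. IDEs arise in the theory of neutral systems~\cite{HVL,Henry} and as reformulations of one-dimensional hyperbolic systems~\cite{BC}. Their robustness to changes in the delays is studied in~\cite{CGM}, and their feedback stabilization in~\cite{BAB2}. In these problems, stability is usually decided by locating the roots of a characteristic equation.

For continuous states, this spectral criterion is classical~\cite[Chapter~9]{HVL}. Braun, Auriol and Brivadis~\cite[Theorem~6]{BAB} established it for Lebesgue spaces, bounded Borel functions and functions of bounded variation. The difficulty is to deduce, from the absence of roots, that the total variation of the resolvent measure decays exponentially. Their proof, which is the simplest one we know of in this generality, does so with two results. The first is a lower bound on the characteristic function~\cite[Proposition~A.5]{CGM}, adapted from Levin~\cite{Levin} and proved with a diagonal extraction, a uniform Riemann--Lebesgue lemma and Hurwitz's theorem. The second, which they quote, is an inversion theorem for measures~\cite[Section~4.4, Corollary~4.7]{GLS} that descends from the work of Wiener and Pitt~\cite{WP}. Theorems of this kind are usually proved by studying the maximal ideals of a convolution algebra~\cite[Chapter~IV]{HP}. This takes work even for purely atomic measures: see~\cite{GL} for a proof through Kronecker's theorem and functions on a polydisc, and~\cite{GN} for an elementary treatment of ordinary Dirichlet series.

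This note proves the criterion without quoting either result, for linear autonomous equations with bounded delays, summable pointwise coefficients and an integrable kernel. The convolution kernel of the IDE is clearly invertible once it is multiplied by a rapidly decreasing exponential. We relax this weight in steps of fixed length until the desired decay rate is reached. One application of Harnack's inequality gives the length of the steps, and each step is a Neumann series. No maximal ideals, Diophantine approximation, extraction of subsequences or weighted state spaces are needed, and one estimate covers all the state spaces.

The ingredients are classical, and our contribution is the shorter route that they provide. The convergence of the Neumann series (Lemma~\ref{lem:neumann}) is a form of Beurling's spectral radius formula~\cite{Beurling}. We prove it in full, by bounding the powers of a simpler approximant, as in Newman's proof of Wiener's $1/f$ theorem~\cite{Newman}. Bounding a zero-free function from below by using discs centred far to the right is a familiar device for the zeta function~\cite[Section~14.2]{Titchmarsh}. Advancing by fixed steps under an a priori bound is the method of continuity. The representation of solutions by a resolvent measure follows~\cite{GLS,BAB}.

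Sections~\ref{sec:notation} and~\ref{sec:prelim} fix the notation and solve the IDE. Section~\ref{sec:ide} proves the criterion. Section~\ref{sec:dde} deduces the criterion for DDEs~\cite[Theorem~10]{BAB} by turning a DDE into an IDE. Appendix~\ref{app} contains the proof of Lemma~\ref{lem:neumann}.

\section{Functional setting and notation}
\label{sec:notation}

We write $\R_+=[0,\infty)$, $I$ for the $n\times n$ identity matrix, and $|\cdot|$ for the Euclidean norm and the induced matrix norm. For an interval $J$, the space $V(J)$ of $\R^n$-valued functions is one of the following:
\begin{enumerate}
\item $L^p(J)$, with $1\leq p\leq\infty$;
\item $B^\infty(J)$, the bounded Borel functions, with the supremum norm;
\item $BV(J)$, normed by the supremum norm plus the total variation.
\end{enumerate}
Identities between functions hold everywhere in $B^\infty$ and almost everywhere in $L^p$. In $BV$, our proofs apply with either convention. With the almost everywhere convention, used in~\cite{BAB}, we identify functions that agree almost everywhere and take the infimum of the norm over representatives. Given a maximal delay $\tau_*>0$, we set $X_t(s)=X(t+s)$ for $s\in[-\tau_*,0]$, and $\|\cdot\|_V$ is the norm of $V([-\tau_*,0])$.

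For a scalar or matrix measure $\lambda$ carried by $\R_+$, we denote its variation measure by $|\lambda|$ and put $\|\lambda\|=|\lambda|(\R_+)$. An integrable function is identified with the measure of which it is the density. The spaces $V$ have two properties in common.
\begin{itemize}
\item[(V1)] Restriction to a subinterval does not increase the norm. Extension by zero from a compact interval to $\R$ multiplies it by at most $3$.
\item[(V2)] If $\|\lambda\|<\infty$ and $g\in V(\R)$, then $(\lambda*g)(t)=\int\lambda(ds)g(t-s)$ satisfies $\|\lambda*g\|_{V(\R)}\leq\|\lambda\|\,\|g\|_{V(\R)}$.
\end{itemize}
The factor $3$ accounts for the two jumps created in $BV$. Property (V2) is Minkowski's inequality in $L^p$. In the other two spaces, it is the triangle inequality for integrals, applied to the values of $\lambda*g$ and to its increments along a partition.

Locally finite measures on $\R_+$ can be convolved with each other, and with functions that are locally in $V$ and vanish near $-\infty$. Only integrals over compact sets occur, so these products are associative by Fubini's theorem. They are also causal: if $g$ vanishes on $(-\infty,0]$, so does $\lambda*g$.

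Let $\hat\lambda(z)=\int e^{-zs}\lambda(ds)$ be the Laplace transform. It turns convolutions into products, and $|\hat\lambda(iy)|\leq\|\lambda\|$ for $y\in\R$. For $x\in\R$, define $(e_x\lambda)(ds)=e^{-xs}\lambda(ds)$. Then
\begin{equation}\label{eq:weight}
e_x(\lambda*\lambda')=(e_x\lambda)*(e_x\lambda'),\qquad \widehat{e_x\lambda}(iy)=\hat\lambda(x+iy),
\end{equation}
the second identity being valid when $e_x\lambda$ is finite.

Finally, $\A$ is the set of real measures $\sum_k a_k\delta_{s_k}+g(s)\,ds$ with $s_k\geq0$, $\sum_k|a_k|<\infty$ and $g\in L^1(\R_+,\R)$. With convolution and the norm $\|\cdot\|$, it is a commutative Banach algebra whose unit is the Dirac mass $\delta_0$. Powers, inverses and determinants of measures are taken with respect to convolution.

\section{The IDE and preliminary results}
\label{sec:prelim}

This section bounds the solutions of the IDE in terms of a single measure, which does not depend on the state space. For $X_0\in V([-\tau_*,0])$, consider
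\begin{equation}\label{eq:ide}
\begin{cases}
X(t)+\sum_{k=1}^\infty A_kX(t-\tau_k)+\int_0^{\tau_*}N(s)X(t-s)\,ds=0, & t>0,\\[3pt]
X(t)=X_0(t), & -\tau_*\leq t\leq0.
\end{cases}
\end{equation}
Solutions are required to satisfy $X_t\in V([-\tau_*,0])$ for all $t\geq0$. We work throughout under the following hypothesis.

\begin{assum}\label{assum}
The matrices $A_k\in\R^{n\times n}$ satisfy $\sum_k|A_k|<\infty$, the delays $\tau_k$ lie in $(0,\tau_*]$, and $N\in L^1((0,\tau_*),\R^{n\times n})$.
\end{assum}

This is the hypothesis of~\cite{BAB}, except that the sequence $(\tau_k)$ need not be increasing. Define two elements of $\A^{n\times n}$, both supported in $[0,\tau_*]$, by
\[
\mu=\sum_{k=1}^\infty A_k\delta_{\tau_k}+N(s)\,ds,\qquad \kappa=\delta_0I+\mu.
\]
Since $\mu$ has no atom at $0$, dominated convergence gives
\begin{equation}\label{eq:limit}
\|e_x\kappa-\delta_0I\|=\|e_x\mu\|\longrightarrow0\qquad\text{as }x\to+\infty.
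\end{equation}

\begin{prop}\label{prop:ide}
There is a unique locally finite matrix measure $r$ on $\R_+$ such that $r*\kappa=\kappa*r=\delta_0I$. For every $X_0\in V([-\tau_*,0])$, the IDE~\eqref{eq:ide} has a unique solution, and
\begin{equation}\label{eq:window}
\|X_t\|_V\leq9\,\|\kappa\|\;|r|\big([t-\tau_*,t+\tau_*]\big)\,\|X_0\|_V,\qquad t\geq0.
\end{equation}
\end{prop}

\begin{proof}
By~\eqref{eq:limit} and the Neumann series, $e_x\kappa$ is invertible in $\A^{n\times n}$ for large $x$. By~\eqref{eq:weight}, $r=e_{-x}\big((e_x\kappa)^{-1}\big)$ is a two-sided inverse of $\kappa$, and such an inverse is unique.

Extend $X_0$ and $X$ to $\R$ by zero, and put $f=\ind_{[-\tau_*,0]}\,(\kappa*X_0)$. By (V1) and (V2), $\|f\|_{V(\R)}\leq9\|\kappa\|\|X_0\|_V$. By causality, a solution of~\eqref{eq:ide} satisfies $\kappa*X=f$ on $\R$, and hence $X=r*f$. Conversely, $X=r*f$ satisfies $\kappa*X=f=0$ on $(0,\infty)$. Moreover, $X-X_0=r*(f-\kappa*X_0)$ vanishes on $(-\infty,0]$, because $f-\kappa*X_0$ does.

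Since $f$ vanishes outside $[-\tau_*,0]$, the function $r*f$ coincides on $[t-\tau_*,t]$ with $(\ind_{[t-\tau_*,t+\tau_*]}\,r)*f$. Thus (V2) gives both $X_t\in V([-\tau_*,0])$ and~\eqref{eq:window}.
\end{proof}

\begin{defn}[Exponential stability]
The IDE~\eqref{eq:ide} is exponentially stable with rate $\nu>0$ if there is $C\geq1$ such that every solution satisfies
\[
\|X_t\|_V\leq Ce^{-\nu t}\|X_0\|_V,\qquad t\geq0.
\]
It is exponentially stable if this holds for some $\nu>0$.
\end{defn}

\section{Exponential stability criterion for the IDE}
\label{sec:ide}

In view of~\eqref{eq:window}, stability with rate $\nu$ holds as soon as $e_{-\nu}\kappa$ is invertible in $\A^{n\times n}$. We already know that $e_x\kappa$ is invertible for large $x$. We shall decrease $x$ down to $-\nu$, using the absence of characteristic roots.

\begin{defn}[Characteristic equation]
The characteristic roots of~\eqref{eq:ide} are the solutions $z\in\C$ of $\det\Delta(z)=0$, where
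\[
\Delta(z)=\hat\kappa(z)=I+\sum_{k=1}^\infty A_ke^{-\tau_kz}+\int_0^{\tau_*}N(s)e^{-sz}\,ds.
\]
\end{defn}

The next lemma, which goes back to Beurling~\cite{Beurling}, allows the Neumann series to be summed under a bound on the transform instead of the norm.

\begin{lem}\label{lem:neumann}
If $\sigma\in\A$ and $\sup_{y\in\R}|\hat\sigma(iy)|<1$, then $\sum_{m\geq0}\|\sigma^m\|<\infty$. In particular, $\delta_0-\sigma$ is invertible in $\A$.
\end{lem}

It is proved from Fourier inversion in Appendix~\ref{app}. We also use Harnack's inequality, an immediate consequence of the Poisson formula: if $h\geq0$ is harmonic in the disc $|z-z_0|<R$, then in that disc
\begin{equation}\label{eq:harnack}
h(z)\leq\frac{R+|z-z_0|}{R-|z-z_0|}\,h(z_0).
\end{equation}

\begin{thm}[Exponential stability criterion, {\cite[Theorem~6]{BAB}}]\label{thm:ide}
Let Assumption~\ref{assum} hold, and let $V$ be $L^p$ with $1\leq p\leq\infty$, $B^\infty$ or $BV$. The IDE~\eqref{eq:ide} is exponentially stable if and only if, for some $\nu_0>0$, all its characteristic roots satisfy $\Re z<-\nu_0$. It is then exponentially stable with every rate $\nu\in(0,\nu_0)$.
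\end{thm}

\begin{proof}
Assume stability with rate $\nu$, and let $\Delta(z)v=0$ with $v\in\C^n\setminus\{0\}$. The real and imaginary parts of $Z(t)=e^{zt}v$ solve the IDE. Extending the norm to $\C^n$-valued functions by the same formula, we get $e^{t\Re z}\|Z_0\|_V=\|Z_t\|_V=O(e^{-\nu t})$. Hence $\Re z\leq-\nu$, and we may take $\nu_0=\nu/2$.

\medskip
Conversely, assume that all roots satisfy $\Re z<-\nu_0$, and fix $\nu\in(0,\nu_0)$. The measure $d=\det\kappa\in\A$ has compact support, and $\hat d=\det\Delta$ is entire. By~\eqref{eq:weight}, the measures $d_x:=e_xd$ satisfy
\[
d_x=\det(e_x\kappa),\qquad \widehat{d_x}(iy)=\hat d(x+iy).
\]
By~\eqref{eq:limit}, there is $b>0$ such that $\|d_b-\delta_0\|\leq1/2$. Thus $d_b$ is invertible in $\A$, and $|\hat d(b+iy)|\geq1/2$ for all $y\in\R$.

\smallskip
\emph{Step 1: a lower bound.} In the half-plane $\Re z>-\nu_0$, we have $0<|\hat d(z)|\leq M:=\|d_{-\nu_0}\|$. Hence $h=\log(M/|\hat d|)$ is harmonic and nonnegative there, and $h(b+iy)\leq\log(2M)$. Applying~\eqref{eq:harnack} in the disc of centre $b+iy$ and radius $b+\nu_0$ gives
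\[
h(x+iy)\leq\frac{2(b+\nu_0)}{\nu_0-\nu}\log(2M),\qquad -\nu\leq x\leq b.
\]
The right-hand side depends on neither $x$ nor $y$. So there is $c>0$ such that
\begin{equation}\label{eq:lower}
|\hat d(x+iy)|\geq c,\qquad -\nu\leq x\leq b,\quad y\in\R.
\end{equation}

\emph{Step 2: moving the weight.} Since $d$ has compact support, $x\mapsto d_x$ is Lipschitz from $[-\nu,b]$ to $\A$. Choose $\ell>0$ such that $\|d_x-d_{x'}\|\leq c/2$ whenever $x,x'\in[-\nu,b]$ and $|x-x'|\leq\ell$. For such a pair, suppose that $d_x$ is invertible in $\A$, and write
\[
d_{x'}=d_x*(\delta_0-\sigma),\qquad \sigma=d_x^{-1}*(d_x-d_{x'})\in\A.
\]
By~\eqref{eq:lower},
\[
|\hat\sigma(iy)|\leq\frac{\|d_x-d_{x'}\|}{|\hat d(x+iy)|}\leq\frac12,\qquad y\in\R,
\]
so $d_{x'}$ is invertible by Lemma~\ref{lem:neumann}. Starting from $x=b$, finitely many steps of length at most $\ell$ show that $d_{-\nu}$ is invertible in $\A$.

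\smallskip
\emph{Step 3: decay of the solutions.} By Cramer's rule over the commutative ring $\A$, the matrix $e_{-\nu}\kappa$ has an inverse $u\in\A^{n\times n}$. Then $e_\nu u$ is an inverse of $\kappa$, so $r=e_\nu u$. Therefore $|r|([t-\tau_*,t+\tau_*])\leq e^{-\nu(t-\tau_*)}\|u\|$, and~\eqref{eq:window} yields
\[
\|X_t\|_V\leq9\,\|\kappa\|\,\|u\|\,e^{\nu\tau_*}\,e^{-\nu t}\,\|X_0\|_V,\qquad t\geq0.\qedhere
\]
\end{proof}

\begin{rem}
The usual Neumann series would require $\|d_x-d_{x'}\|<1/\|d_x^{-1}\|$ in Step~2, and the steps could then shrink before reaching $-\nu$. Lemma~\ref{lem:neumann} prevents this. It is also the only place where the absence of a singular continuous part in $\mu$ matters, and it fails for general measures because of the Wiener--Pitt phenomenon~\cite{WP}. Step~1 is valid for every finite matrix measure $\mu$ on $(0,\tau_*]$.
\end{rem}

\section{Well-posedness and exponential stability criterion for the DDE}
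\label{sec:dde}

In~\cite{BAB}, the criterion for DDEs is obtained from a second inversion theorem of~\cite{GLS}, for differential resolvents. Here it is deduced from Theorem~\ref{thm:ide}, and the space $B^\infty$ is covered as well. Under Assumption~\ref{assum}, consider, for $(\varphi,x_0)\in V([-\tau_*,0])\times\R^n$,
\begin{equation}\label{eq:dde}
\begin{cases}
X'(t)+\sum_{k=1}^\infty A_kX(t-\tau_k)+\int_0^{\tau_*}N(s)X(t-s)\,ds=0, & t>0,\\[3pt]
X(t)=\varphi(t), & -\tau_*\leq t<0,\\[3pt]
X(0)=x_0.
\end{cases}
\end{equation}
A solution is locally absolutely continuous on $\R_+$ and satisfies the first line almost everywhere.

\begin{prop}\label{prop:dde}
The DDE~\eqref{eq:dde} has a unique solution. For every $T>0$, there is a constant $C_T$, independent of the initial data, such that $\|X\|_{BV([0,T])}\leq C_T(\|\varphi\|_V+|x_0|)$.
\end{prop}

\begin{proof}
Extend $\varphi$ by zero. After integration, \eqref{eq:dde} is equivalent to the Volterra equation
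\[
X(t)+\int_0^t\mu([0,t-s])X(s)\,ds=x_0-\int_0^t(\mu*\varphi)(s)\,ds,\qquad t\geq0.
\]
Its kernel is bounded by $\|\mu\|$ and its right-hand side by $L=|x_0|+\|\mu\|\|\varphi\|_{L^1}$. Picard iteration gives a unique locally bounded solution, with $|X(t)|\leq Le^{\|\mu\|t}$. The estimate follows, since $\int_0^T|X'|\leq\|\mu\|\|X\|_{L^1([-\tau_*,T])}$ and $V([-\tau_*,0])$ maps continuously into $L^1([-\tau_*,0])$.
\end{proof}

\begin{defn}[Exponential stability]
The DDE~\eqref{eq:dde} is exponentially stable with rate $\nu>0$ if there is $C\geq1$ such that every solution satisfies
\[
\|X_t\|_V+|X(t)|\leq Ce^{-\nu t}(\|\varphi\|_V+|x_0|),\qquad t\geq0.
\]
It is exponentially stable if this holds for some $\nu>0$.
\end{defn}

\begin{defn}[Characteristic equation]
The characteristic roots of~\eqref{eq:dde} are the solutions $z\in\C$ of $\det(zI+\hat\mu(z))=0$.
\end{defn}

\begin{thm}[Exponential stability criterion, cf.\ {\cite[Theorem~10]{BAB}}]\label{thm:dde}
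Let Assumption~\ref{assum} hold, and let $V$ be $L^p$ with $1\leq p\leq\infty$, $B^\infty$ or $BV$. The DDE~\eqref{eq:dde} is exponentially stable if and only if, for some $\nu_0>0$, all its characteristic roots satisfy $\Re z<-\nu_0$. It is then exponentially stable with rate $\nu_0$.
\end{thm}

\begin{proof}
Necessity follows from the solutions $e^{zt}v$, as in Theorem~\ref{thm:ide}.

Assume now that all roots satisfy $\Re z<-\nu_0$. A root with $\Re z\geq-\nu_0-1$ satisfies $|z|\leq|\hat\mu(z)|\leq e^{(\nu_0+1)\tau_*}\|\mu\|$, so these roots form a compact set. Hence there is $\nu_1>\nu_0$ such that all roots satisfy $\Re z<-\nu_1$.

Fix $a>\nu_1$ and let $w(s)=e^{-as}\ind_{[0,\tau_*]}(s)$. Convolving the equation with $w$ and integrating by parts, we find, for every $t>\tau_*$,
\begin{equation}\label{eq:reduced}
X(t)-e^{-a\tau_*}X(t-\tau_*)+\int_0^{2\tau_*}\big(w*\mu-awI\big)(s)\,X(t-s)\,ds=0.
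\end{equation}
This is an IDE that satisfies Assumption~\ref{assum} with maximal delay $2\tau_*$. Since $(z+a)\hat w(z)=1-e^{-(z+a)\tau_*}$, its characteristic matrix is $\hat w(z)(zI+\hat\mu(z))$, and the zeros of $\hat w$ lie on the line $\Re z=-a$. So all its roots satisfy $\Re z<-\nu_1$. Theorem~\ref{thm:ide}, applied in $BV$ with rate $\nu_0<\nu_1$ to the solution $X(2\tau_*+\cdot)$ of~\eqref{eq:reduced}, gives
\[
\|X\|_{BV([t,t+2\tau_*])}\leq Ce^{-\nu_0t}\|X\|_{BV([0,2\tau_*])},\qquad t\geq0.
\]
Up to a constant factor, $\|X_t\|_V+|X(t)|$ is bounded by $\|X\|_{BV([t-\tau_*,t])}$ if $t\geq\tau_*$, and by $\|\varphi\|_V+\|X\|_{BV([0,\tau_*])}$ if $0\leq t<\tau_*$. Proposition~\ref{prop:dde} with $T=2\tau_*$ completes the proof.
\end{proof}

\section{Conclusion}

Under Assumption~\ref{assum}, the spectral criterion of~\cite{BAB} for IDEs follows from two elementary facts. Harnack's inequality turns the absence of roots into a uniform lower bound, and a Neumann series in $\A$ converges whenever its ratio has a Fourier transform of supremum less than one. Together they allow the exponential weight to be moved to any rate $\nu<\nu_0$. The state space enters the decay estimate only through (V1) and (V2), and DDEs require no separate inversion theorem.

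\appendix
\section{Proof of Lemma~\ref{lem:neumann}}
\label{app}

Choose $\varepsilon>0$ so small that $q:=\sup_y|\hat\sigma(iy)|+\varepsilon$ satisfies $q+\varepsilon<1$. By the definition of $\A$, there is a measure $\alpha=\beta+g$ with $\|\sigma-\alpha\|\leq\varepsilon$, where $\beta$ consists of finitely many atoms, at $s_1,\dots,s_K$, and $g\in C_c^\infty((0,\infty))$. Let $[0,T]$ contain the supports of $\beta$ and $g$. Then $|\hat\alpha(iy)|\leq q$ for all $y$, and for $m\geq1$,
\[
\alpha^m=\beta^m+g_m,
\]
where $g_m$ is a smooth function supported in $[0,mT]$. We bound the norm of each term by the size of its support times its largest value.

\smallskip
\emph{The atoms.} For a finite measure $\lambda$, Fubini's theorem and dominated convergence give
\[
\frac1{2Y}\int_{-Y}^Y\hat\lambda(iy)e^{isy}\,dy=\int\frac{\sin (Y(s-s'))}{Y(s-s')}\,\lambda(ds')\xrightarrow[Y\to\infty]{}\lambda(\{s\}),
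\]
the quotient being read as $1$ when $s'=s$. Taking $\lambda=\alpha^m$ shows that $|\beta^m(\{s\})|\leq q^m$ for every $s$. The atoms of $\beta^m$ lie among the points $m_1s_1+\dots+m_Ks_K$ with integers $0\leq m_k\leq m$. Hence
\begin{equation}\label{eq:atoms}
\|\beta^m\|\leq(m+1)^Kq^m.
\end{equation}

\emph{The density.} Since $|\hat\beta(iy)|^m\leq\|\beta^m\|$, taking $m$-th roots in~\eqref{eq:atoms} and letting $m\to\infty$ gives $|\hat\beta(iy)|\leq q$. Therefore
\[
|\hat g_m(iy)|=|\hat\alpha(iy)^m-\hat\beta(iy)^m|\leq mq^{m-1}|\hat g(iy)|.
\]
The function $y\mapsto\hat g(iy)$ is integrable because $g$ is smooth with compact support. By Fourier inversion,
\begin{equation}\label{eq:density}
\|g_m\|\leq mT\sup_s|g_m(s)|\leq\frac{m^2Tq^{m-1}}{2\pi}\int_\R|\hat g(iy)|\,dy.
\end{equation}

By~\eqref{eq:atoms} and~\eqref{eq:density}, there is $C$ such that $\|\alpha^m\|\leq C(m+1)^{K+2}q^m$ for all $m\geq0$. Expanding $\sigma^m=(\alpha+(\sigma-\alpha))^m$ by the binomial formula, we obtain
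\[
\|\sigma^m\|\leq\sum_{j=0}^m\binom mj\|\alpha^j\|\,\varepsilon^{m-j}\leq C(m+1)^{K+2}(q+\varepsilon)^m.
\]
This is summable, and $\sum_{m\geq0}\sigma^m\in\A$ is the inverse of $\delta_0-\sigma$.\qed

\end{document}
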